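# When Should a Chain Store Charge One Price? A Honeycomb Theorem for Uniform Cities with Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study envy free chain store pricing in a uniformly populated plane, with travel cost equal to Euclidean distance and the same establishment cost at every site. We ask whether different prices can help when all sites are alike. For log-concave demand they cannot, apart from boundary effects. In a convex polygon with at most six sides, no chain earns more per unit area than the best infinite honeycomb of stores with one price. If that honeycomb is profitable, every periodic chain with unequal prices earns strictly less per unit area. Without log-concavity the answer changes. We give a uniform mixture of two customer types for which, in large squares, two prices beat every equal-price chain by more than 1.4%. For arbitrary demand, different prices raise the limiting profit per unit area by a factor of at most $2\sqrt3/\pi<1.103$.

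## I. INTRODUCTION

Suppose you are planning a chain for a large city whose neighborhoods are all alike. They have the same population and the same tastes, and a branch costs the same everywhere. The obvious plan is a honeycomb of branches with one price. You could also open cheap branches that draw customers from afar, and place expensive ones in the gaps between them. Can such a plan earn more?

Envy free pricing was posed as an optimization problem by Guruswami et al. [2]. Chen, Ghosh and Vassilvitskii [3] solved a metric version in which every location has a store. Buttazzo and Carlier [4] studied a continuous version, also without establishment costs. Fazli, Nikparto and Saghaian [1] added these costs and the choice of sites. They treated two versions with equal prices and left different prices for future work. We ask whether their restriction to equal prices loses anything in a homogeneous market.

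For equal prices the best layout is classical. Lösch [5] argued for hexagonal market areas under linear demand and a given price. Their optimality among all layouts with one price follows from Fejes Tóth's moment theorem [6]. Bollobás and Stern [7] proved the optimality of hexagons for a planner. Recent uses of hexagonal optimality include multi-plant firms [8] and location-routing [9].

The moment theorem does not cover different prices, since customers then need not visit the nearest store and market borders become hyperbolas. The closest results that we know for weighted cells are those of Bourne, Peletier and Theil [10] and Bourne and Cristoferi [11]. They minimize transport cost plus a penalty on cell sizes. As noted in [11], those proofs need squared distances, which keep the cells convex polygons. We know of no earlier optimality theorem for a seller who chooses the number of stores, their sites and a separate price for each.

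In this paper we prove such a theorem for a uniform population, linear travel costs, equal establishment costs and any log-concave demand (Theorem 4.4). This includes identical valuations and Lösch's linear demand. The proof has two main steps.

1. A hyperbolic border between two prices can be replaced by a straight border with one price, keeping the area and the total angle and losing no revenue (Lemmas 4.1 and 4.2).
2. The value of a straight border is log-concave in the logarithm of its angle, even after its price is optimized (Lemma 3.4).

Section V shows that the theorem fails for some demands that are not log-concave, and bounds how badly it can fail.

The framework of a tangent-line bound followed by Euler's formula comes from Fejes Tóth [6] and Gruber [12]. Treating the two sides of a curved edge together is in the spirit of Hales [13]. We also use Prékopa's theorem [14], which Caplin and Nalebuff [15] applied to pricing, and the sign-change method of Karlin and Novikoff [16].

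## II. OUR MODEL

We use a continuous version of the model of [1]. A customer of type $v$ living at $x\in\mathbb R^2$ values the item of a store at $y$ at $v-|x-y|$. Let $D(t)$ be the number of customers per unit area with $v\ge t$. It is the same at every point.

We always assume that the *demand* $D:[0,\infty)\to[0,\infty)$ is nonincreasing and that $\int_0^\infty t^2D(t)\,dt<\infty$. It is *log-concave* if $\ln D$ is concave, with $\ln0=-\infty$. Examples are $\mathbf 1_{t\le1}$, $(1-t)_+$ and $e^{-t}$.

A *chain* in a region $\Omega$ consists of distinct sites $x_1,\dots,x_N\in\Omega$ and prices $p_1,\dots,p_N\ge0$. Each store costs $C>0$. A customer chooses a store of maximum utility and buys if that utility is nonnegative. The *cell* $K_j$ is the set of $x\in\Omega$ at which $j$ minimizes $p_j+|x-x_j|$. Cells overlap in null sets, so the profit is

$$\sum_{j=1}^N p_j\int_{K_j}D(p_j+|x-x_j|)\,dx-CN .$$

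A *periodic chain* is a chain in the whole plane whose sites and prices are invariant under a rank two lattice, with finitely many stores per period. We measure its profit per unit area.

A *honeycomb* has a store at the center of each tile of a regular hexagonal tiling, all with one price. The best profit per unit area of honeycombs is

$$\lambda^*=\sup_{p\ge0,\;H}\ \frac{p\int_HD(p+|x|)\,dx-C}{|H|},$$

where $H$ ranges over regular hexagons centered at the origin and $|H|$ is the area. We have $0\le\lambda^*\le\sup_p pD(p)<\infty$.

Finally, put

$$\Phi(p,\rho)=\int_0^\rho D(p+s)\,s\,ds,\qquad F(p)=\Phi(p,\infty).$$

Thus $\Phi(p,\rho)$ is the quantity sold per unit angle in a sector of radius $\rho$ at price $p$.

## III. EQUAL PRICES-EQUAL COSTS

This case is settled by the following theorem.

**Theorem 3.1:** ([6], [12]) Let $\Omega$ be a convex polygon with at most six sides, and let $f$ be nonincreasing on $[0,\infty)$. For any points $x_1,\dots,x_N$,

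$$\int_\Omega f\big(\min_j|x-x_j|\big)\,dx\le N\int_Hf(|x|)\,dx,$$

where $H$ is a regular hexagon of area $|\Omega|/N$ centered at the origin.

Taking $f(s)=pD(p+s)$ shows that an equal-price chain in $\Omega$ earns at most $\lambda^*|\Omega|$. Conversely, we can keep those tiles of a honeycomb that fit in an $L\times L$ square. So the best equal-price profit in that square is $(\lambda^*-o(1))L^2$.

For the next section we need finer bounds on straight borders, in which each border may have its own price. Fix $\lambda>0$ with $\lambda\ge\lambda^*$, regard it as a rent per unit area, and put

$$G(p,\rho)=p\,\Phi(p,\rho)-\lambda\rho^2/2 .$$

Let $\Delta(A,\varphi)$ be a right triangle of area $A$ with angle $\varphi\in(0,\pi/2)$ at the origin. Define

$$V(\varphi)=\sup_{p\ge0,\,A>0}\Big(p\int_{\Delta(A,\varphi)}D(p+|x|)\,dx-\lambda A\Big)=\sup_{p\ge0,\,b>0}\int_0^\varphi G\Big(p,\frac b{\cos\psi}\Big)d\psi .$$

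Then $0\le V(\varphi)\le\varphi\int_0^\infty t^2D(t)\,dt$. A regular hexagon consists of twelve such triangles with $\varphi=\pi/6$, so

$$V(\pi/6)\le C/12. \tag{1}$$

**Lemma 3.2:** For $p\ge0$, $b>0$ and a compact interval $I\subset(-\pi/2,\pi/2)$ of length $|I|>0$,

$$\int_IG(p,b/\cos\psi)\,d\psi\le2V(|I|/2).$$

*Proof:* The derivative of $G(p,\cdot)$ is $\rho\,(pD(p+\rho)-\lambda)$ almost everywhere. So $G(p,\cdot)$ is nondecreasing up to some $\rho^*\ge0$ and nonincreasing afterwards.

Let $y(u)$, $0\le u\le|I|$, be the increasing rearrangement of $|\psi|$ on $I$. It is continuous and piecewise linear, with $y'\ge1/2$ and $y(u)\ge u/2$. Hence $y'\tan y\ge\frac12\tan(u/2)$, so $\cos(u/2)/\cos y(u)$ is nondecreasing.

Choose $u_0$ so that $b/\cos y(u_0)$ is as close as possible to $\rho^*$, and define $b'$ by $b'/\cos(u_0/2)=b/\cos y(u_0)$. For every $u$, the number $b'/\cos(u/2)$ lies between $b/\cos y(u)$ and $\rho^*$. Our integral is therefore at most $\int_0^{|I|}G(p,b'/\cos(u/2))\,du\le2V(|I|/2)$. ■

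Let $n(r,A,\varphi)$ be the area of the part of $\Delta(A,\varphi)$ within distance $r$ of the origin.

**Lemma 3.3:** The function $\ln n$ is concave in $(\ln r,\ln A,\ln\varphi)$. Also, $n$ is nondecreasing in $\varphi$ on $(0,\pi/4]$.

*Proof:* By scaling, $n(r,A,\varphi)=\frac{r^2}2n(\sqrt2,2A/r^2,\varphi)$, so we may fix $r=\sqrt2$. Then $n=A$ for $A\le\sin\varphi\cos\varphi$, and $n=\varphi$ for $A\ge\tan\varphi$. In the middle region, write $A=\cos^2\psi\tan\varphi$ with $0<\psi<\varphi$. There

$$n=\sin\psi\cos\psi+\varphi-\psi,\qquad\frac{\partial n}{\partial A}=\frac{\tan\psi}{\tan\varphi},\qquad\frac{\partial n}{\partial\varphi}=1-\frac{\sin2\psi}{\sin2\varphi}.$$

This gives the second claim, and shows that $n$ is $C^1$ across the three regions.

Put $f(\alpha,\beta)=\ln n(\sqrt2,e^\alpha,e^\beta)$. It is affine in the two outer regions, so it suffices to check its Hessian in the middle one. Set

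$$x=2\psi,\quad z=2\varphi,\quad d=z-x,\quad t=\sin x+d\cos x,\quad g=\frac1{\sin x}-\frac1{\sin z}.$$

Concavity of the sine gives $t\ge\sin z>0$. The formulas above become

$$f_\alpha=\frac{\sin x}{\sin x+d},\qquad f_\beta=f_\alpha\cdot zg .$$

For fixed $z$, the derivative of $(\sin x)/d$ in $x$ is $t/d^2>0$, and $\partial x/\partial\alpha<0$. So $f_{\alpha\alpha}<0$.

The derivative of $f_\beta$ with respect to $\beta$ along a level curve of $f_\alpha$ is $f_{\beta\beta}-f_{\alpha\beta}^2/f_{\alpha\alpha}$. It therefore remains to show that $zg$ is nonincreasing along these curves. On such a curve $(\sin x)/d$ is constant, so $dx/dz=(\sin x)/t$ and

$$\frac{d(zg)}{dz}=g-\frac{z\cos x}{t\sin x}+\frac{z\cos z}{\sin^2z}.$$

Let $m=(\sin z-\sin x)/d$, which is at most $\cos x$. Then $\cos x\sin z-mt=(\cos x-m)\sin x\ge0$. Hence $\frac{\cos x}{t\sin x}\ge\frac m{\sin x\sin z}=\frac gd$, and

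$$\frac{d(zg)}{dz}\le\frac{z\cos z}{\sin^2z}-\frac{xg}d. \tag{2}$$

The function $u^2\cos u/\sin^2u$ decreases on $(0,\pi)$, since its derivative has the sign of $2\sin u\cos u-u(1+\cos^2u)<0$. Thus

$$g=\int_x^z\frac{\cos u}{\sin^2u}\,du\ge\frac{z^2\cos z}{\sin^2z}\int_x^z\frac{du}{u^2}=\frac dx\cdot\frac{z\cos z}{\sin^2z},$$

and the right side of (2) is nonpositive. ■

**Lemma 3.4:** If $D$ is log-concave, there is an $\varepsilon\in[0,1]$ such that for all $\varphi\in(0,\pi/2)$,

$$V(\varphi)\le\frac C{12}\Big(1-\varepsilon+\varepsilon\,\frac{6\varphi}\pi\Big).$$

*Proof:* If $pD(p+s)\le\lambda$ for all $p,s>0$, then $V=0$. Otherwise, triangles with a fixed small hypotenuse give $V(\varphi)\ge c\sin2\varphi$ for some $c>0$.

For $0<a\le A$, let $R(a,A,\varphi)$ be the least $r$ with $n(r,A,\varphi)\ge a$. In logarithmic coordinates, the epigraph of $\ln R$ is the set $\{\ln n\ge\ln a\}$, which is convex by Lemma 3.3. So $\ln R$, and hence $R$, is convex in $(\ln a,\ln A,\ln\varphi)$.

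The quantity sold in the triangle is

$$Q=\int_{\Delta(A,\varphi)}D(p+|x|)\,dx=\int_{\mathbb R}e^\tau D\big(p+R(e^\tau,A,\varphi)\big)\mathbf 1_{\tau\le\ln A}\,d\tau .$$

Since $\ln D$ is concave and nonincreasing, the last integrand is log-concave in $(\tau,p,\ln A,\ln\varphi)$. Prékopa's theorem [14] states that integrating out a variable preserves log-concavity. So $Q$ and $X=pQ/A$ are log-concave in $(p,\ln A,\ln\varphi)$.

The map $y\mapsto\ln(e^y-\lambda)$ is concave and increasing. Therefore $\ln(pQ-\lambda A)=\ln A+\ln(X-\lambda)$ is concave on the convex set $\{X>\lambda\}$. Taking the supremum over $p$ and $A$ shows that $\ln V$ is concave in $\ln\varphi$. A supporting line gives an $\varepsilon$ with

$$V(\varphi)\le V(\pi/6)\,(6\varphi/\pi)^\varepsilon .$$

By Lemma 3.3, $V$ is nondecreasing on $(0,\pi/4]$, so $\varepsilon\ge0$. Letting $\varphi\to0$ in $V(\varphi)\ge c\sin2\varphi$ gives $\varepsilon\le1$. Now use $y^\varepsilon\le1-\varepsilon+\varepsilon y$ and (1). ■

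## IV. DIFFERENT PRICES-EQUAL COSTS

We first study one border between two stores. For positive distances $\rho_1,\rho_2$ we write

$$\rho=\sqrt{\rho_1\rho_2},\qquad w_1=\frac{\rho_2}{\rho_1+\rho_2},\qquad w_2=\frac{\rho_1}{\rho_1+\rho_2}.$$

These satisfy

$$w_1+w_2=1,\qquad w_1\rho_1^2+w_2\rho_2^2=\rho^2. \tag{3}$$

**Lemma 4.1:** Suppose that $0\le p_2-p_1<|x_1-x_2|$. On the curve $p_1+|x-x_1|=p_2+|x-x_2|$, let $\rho_i=|x-x_i|$ and let $\theta_i$ be the suitably oriented polar angle about $x_i$. There are $b>0$ and a parameter $\psi\in(-\pi/2,\pi/2)$ for the curve such that

$$\rho=b/\cos\psi,\qquad d\theta_i=2w_i\,d\psi .$$

*Proof:* Put $x_1=(-c,0)$, $x_2=(c,0)$, $\delta=(p_2-p_1)/2$ and $b=\sqrt{c^2-\delta^2}$. The curve is $x(u)=(\delta\cosh u,\,b\sinh u)$, with $\rho_1=c\cosh u+\delta$ and $\rho_2=c\cosh u-\delta$. The determinant of $x(u)-x_i$ and $x'(u)$ has absolute value $b\rho_i$, so $d\theta_i=b\,du/\rho_i$.

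Define $\psi$ by $\tan\psi=(c/b)\sinh u$. Then $\rho^2=b^2+c^2\sinh^2u=b^2/\cos^2\psi$, and $d\psi=b(\rho_1+\rho_2)\,du/(2\rho_1\rho_2)$. ■

The next lemma supplies a single price that works along the whole border.

**Lemma 4.2:** Let $D$ be log-concave, $0\le p_1\le p_2$ and $F(p_2)>0$. There is a $p\in[p_1,p_2]$ such that for every $T>p_2$, with $\rho_i=T-p_i$,

$$w_1p_1\Phi(p_1,\rho_1)+w_2p_2\Phi(p_2,\rho_2)\le p\,\Phi(p,\rho). \tag{4}$$

If $p_1<p_2$, the inequality is strict for all but at most one $T$.

*Proof:* The case $p_1=p_2$ is trivial, so write $p_1=\bar p-\delta$ and $p_2=\bar p+\delta$ with $\delta>0$. Define $\sigma\ge1$, $\gamma_0\ge0$ and $p$ by

$$\sigma=e^{\gamma_0\delta}=\sqrt{\frac{F(p_1)}{F(p_2)}},\qquad p=\frac{\sigma p_1+p_2}{\sigma+1}=\bar p-\delta\tanh\frac{\gamma_0\delta}2 .$$

Fix $T$. Let $k_i(t)=(t-p_i)_+$ and $k(t)=(t-p)_+$. Put $\Phi_i=\Phi(p_i,\rho_i)=\int_{p_1}^Tk_iD$ and $Q_i=w_i\Phi_i$. Both $\Phi_i$ are positive. We show that the average price on the left of (4) is at most $p$, and then that $Q_1+Q_2\le\Phi(p,\rho)$.

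*Step 1: the average price.* We have $\Phi_i=\rho_i^2\int_0^1D(T-\rho_is)(1-s)\,ds$, so $\Phi_1/\Phi_2\ge(\rho_1/\rho_2)^2$. Equality requires $D$ to be constant on $(p_1,T)$.

Next, $k_1>(\rho_1/\rho_2)k_2$ on $(p_1,T)$, and the reverse inequality holds beyond $T$. So $\Phi_1/\Phi_2\ge F(p_1)/F(p_2)=\sigma^2$. Equality requires $D=0$ beyond $T$.

The geometric mean of these two bounds gives $Q_1/Q_2\ge\sigma$. Hence

$$p_1Q_1+p_2Q_2\le p\,(Q_1+Q_2),$$

with equality for at most one $T$.

Put $U=p+\rho$. Since $p\le\bar p$ and $\rho\le T-\bar p$, we have $U\le T$. It remains to prove

$$\int_{p_1}^T(w_1k_1+w_2k_2)\,D\le\int_{p_1}^UkD. \tag{5}$$

*Step 2: (5) holds with $D$ replaced by $E(t)=ae^{-\gamma t}$, whenever $a>0$ and $0\le\gamma\le\gamma_0$.* Concavity of $\tanh$ on $[0,\infty)$ gives

$$\gamma(\bar p-p)\ge\gamma\delta\tanh(\gamma\delta/2)\ge\int_0^{\gamma\delta}\tanh s\,ds=\ln\cosh\gamma\delta .$$

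So $E(p+s)\ge\frac12E(p_1+s)+\frac12E(p_2+s)$ for all $s$. It thus suffices to show $\int m_1E\le\int m_2E$, where

$$m_1=(w_1k_1+w_2k_2)\mathbf 1_{t\le T},\qquad m_2=\tfrac12k_1\mathbf 1_{t\le p_1+\rho}+\tfrac12k_2\mathbf 1_{t\le p_2+\rho}.$$

Both densities have mass $\rho^2/2$. The mean of $m_2$ is $\bar p+2\rho/3$. With $y=(\rho_1+\rho_2)/2$, the mean of $m_1$ is

$$T-\frac{\rho_1^2+\rho_2^2}{3(\rho_1+\rho_2)}=\bar p+\frac{y^2+\rho^2}{3y}\ge\bar p+\frac{2\rho}3 .$$

Since $w_1\le\frac12\le w_2$ and $k_1\ge k_2$, the difference $m_2-m_1$ is nonpositive on $(p_1+\rho,T]$ and nonnegative elsewhere. Let $\ell$ be the affine function that agrees with $E$ at $p_1+\rho$ and $T$. Convexity of $E$ gives $(E-\ell)(m_2-m_1)\ge0$. As $\ell$ is nonincreasing, the comparison of means gives $\int\ell\,(m_2-m_1)\ge0$. Adding these proves the step.

*Step 3: comparison with an exponential.* Choose $E(t)=ae^{-\gamma t}$, with $a>0$ and $\gamma\ge0$, so that

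$$\int_{p_1}^Uk_1(D-E)=\int_{p_1}^Uk\,(D-E)=0. \tag{6}$$

To see that this is possible, let $u=k/k_1$, with $u(p_1)=0$. This function vanishes on $[p_1,p]$ and increases strictly afterwards. Its mean on $[p_1,U]$ with weight $k_1D$ is positive. Because $D$ is nonincreasing, this mean is at most its mean with weight $k_1$. Its mean with weight $k_1e^{-\gamma t}$ is continuous in $\gamma$ and tends to $0$ as $\gamma\to\infty$. So some $\gamma$ matches the means, and then some $a$ matches the masses.

The function $h=\ln(D/E)$ is concave. By (6), it is nonnegative somewhere in $(p_1,U)$. Suppose that $h(t)>0$ for some $t\ge U$. Then for some $s<U$ we have $D<E$ on $[p_1,s)$ and $D>E$ on $(s,U]$. This makes $\int_{p_1}^U(u-u(s))\,k_1(D-E)$ positive, contradicting (6). Using concavity again, we conclude that

$$D/E\text{ is nonincreasing and at most }1\text{ on }[U,\infty). \tag{7}$$

Next, $k_2/k_1=g(u)$ for the convex function

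$$g(u)=\Big(1-\frac{2\delta(1-u)}{p-p_1}\Big)_+ .$$

Within $[p_1,U]$, the set $\{D\ge E\}$ is an interval, with endpoints $s_1\le s_2$. Let $\ell$ now be the affine function that agrees with $g$ at $u(s_1)$ and $u(s_2)$, or a supporting line there if these points coincide. Then $(g(u)-\ell(u))(D-E)\le0$ on $[p_1,U]$. By (6), $\int_{p_1}^U\ell(u)\,k_1(D-E)=0$. Hence

$$\int_{p_1}^Uk_2(D-E)\le0. \tag{8}$$

By (6), (7) and (8), replacing $D$ by $E$ preserves the right side of (5) and does not decrease the left side. So (5) follows from Step 2 once we know that $\gamma\le\gamma_0$.

*Step 4: $\gamma\le\gamma_0$.* Assume $\gamma>0$ and put $J=k_1-e^{2\gamma\delta}k_2$. Then $\int_{p_1}^\infty JE=0$, and $J$ changes sign once, from positive to negative, at some $t_0$. By (7), $\omega=(1-D/E)\mathbf 1_{t>U}$ is nondecreasing. So $\int JE\omega=\int JE\,(\omega-\omega(t_0))\le0$. With (6) and (8) this gives

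$$F(p_1)-e^{2\gamma\delta}F(p_2)=\int_{p_1}^\infty J(D-E)=\int_{p_1}^UJ(D-E)-\int_{p_1}^\infty JE\omega\ge0 .$$

Thus $\gamma\le\gamma_0$. ■

We now count borders. Call a chain *reduced* if each of its stores sells a positive quantity. In a reduced chain, $F(p_j)>0$ for all $j$, and $|p_i-p_j|<|x_i-x_j|$ for all $i\ne j$.

**Lemma 4.3:** Consider a reduced chain with $N\ge1$ stores in the interior of a convex polygon $\Omega$ with at most six sides. Each cell is star-shaped about its store. The cell boundaries can be divided into *edges*, each lying on one side of $\Omega$ or on the border of two stores, so that there are at most $6N$ pairs consisting of a cell and one of its edges. The same holds per period for a reduced periodic chain.

*Proof:* Let $e$ be a unit vector, $a=x_i-x_j$ and $q=p_i-p_j$. Since $|q|<|a|$, a customer at $x_j+re$ weakly prefers $j$ to $i$ exactly when

$$2r\,(\langle e,a\rangle-q)\le|a|^2-q^2 .$$

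So $K_j$ is star-shaped with a positive continuous radial function. It is a closed topological disk bounded by finitely many segments and hyperbolic arcs.

Take as vertices the $\kappa\le6$ corners of $\Omega$ and the points where at least three regions meet, counting the exterior as a region. We obtain a plane graph with $n_v$ vertices, $n_e$ edges and $N$ bounded faces. Euler's formula gives $n_e\le n_v+N-1$. Only corners can have degree two, so $2n_e\ge3n_v-\kappa$. Hence $n_e\le3N-3+\kappa$. At least $\kappa$ edges belong to only one cell, so the number of pairs is at most $2n_e-\kappa\le6N$.

For a periodic chain we work on the quotient torus. There $n_e=n_v+N$ and $2n_e\ge3n_v$, which gives $2n_e\le6N$. ■

We can now prove the main result.

**Theorem 4.4:** Let $D$ be log-concave.

(a) In a convex polygon $\Omega$ with at most six sides, every chain, with any number of stores and any prices, earns at most $\lambda^*|\Omega|$.

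(b) If $\lambda^*>0$, every periodic chain whose prices are not all equal earns strictly less than $\lambda^*$ per unit area.

*Proof:* (a) Enlarging $\Omega$ slightly cannot reduce the profit, so we may assume that all stores are interior. Closing the stores that sell nothing saves their cost and changes no sales. So we may also assume that the chain is reduced and nonempty.

Fix $\lambda>0$ with $\lambda\ge\lambda^*$, and let $R_j$ be the radial function of $K_j$. Then

$$\text{revenue}-\lambda|\Omega|=\sum_j\int_0^{2\pi}G(p_j,R_j(\theta))\,d\theta. \tag{9}$$

We split these integrals along the edges of Lemma 4.3.

An edge on $\partial\Omega$ contributes $\int_IG(p_j,b/\cos\psi)\,d\psi$. Here $b$ is the distance from the store to the line of the edge, and $|I|$ is the angle that the edge subtends. By Lemma 3.2, this is at most $2V(|I|/2)$.

An edge between two stores, say $1$ and $2$, corresponds to an interval $I$ of the parameter in Lemma 4.1. The angles that it subtends at the two stores sum to $2|I|$. By (3), Lemma 4.2 and Lemma 3.2, its total contribution is

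$$2\int_I\big(w_1G(p_1,\rho_1)+w_2G(p_2,\rho_2)\big)d\psi\le2\int_IG\Big(p,\frac b{\cos\psi}\Big)d\psi\le4V(|I|/2). \tag{10}$$

Give each cell-edge pair the interval $I$ of its edge. There are at most $6N$ pairs, and the lengths of their intervals sum to $2\pi N$. By Lemma 3.4, (9) is at most

$$\sum_{\text{pairs}}2V(|I|/2)\le\frac C6\Big((1-\varepsilon)\,6N+\frac{3\varepsilon}\pi\cdot2\pi N\Big)=CN .$$

So the profit is at most $\lambda|\Omega|$. Let $\lambda$ decrease to $\lambda^*$.

(b) The same argument on one period, with $\lambda=\lambda^*$, bounds the profit per unit area by $\lambda^*$. If some store sells nothing, closing it and its translates strictly raises the profit, so the bound is strict. Otherwise, some edge separates two different prices. Along this edge, $T=p_1+\rho_1$ takes each value at most twice. By Lemma 4.2, the first inequality in (10) is then strict. ■

In particular, for log-concave demand the best profit in an $L\times L$ square is $(\lambda^*-o(1))L^2$ whether or not different prices are allowed.

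## V. DIFFERENT PRICES-ARBITRARY DEMAND

We keep the uniform population and equal costs, but drop log-concavity. Different prices still cannot gain much.

**Theorem 5.1:** For every demand $D$, every chain in a polygon $\Omega$ earns at most $\frac{2\sqrt3}\pi\lambda^*|\Omega|$.

*Proof:* Since $D$ is nonincreasing, the revenue of store $j$ does not decrease if we replace $K_j$ by the disk of the same area centered at $x_j$. Nor does it decrease if we then enlarge the disk to a circumscribed regular hexagon, which has area $\frac{2\sqrt3}\pi|K_j|$. By the definition of $\lambda^*$, the profit of store $j$ is at most $\frac{2\sqrt3}\pi\lambda^*|K_j|$. This also holds when $|K_j|=0$. Now sum over $j$. ■

They can, however, gain something. In the next example, cheap stores pay for themselves out of their sales to nearby customers of low valuation. They also reach the customers of high valuation whom the expensive stores leave unserved.

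**Theorem 5.2:** There are a demand with two customer types and a cost $C$ such that $\lambda^*>0$ and the following holds. In every sufficiently large square, some chain with two prices earns more than $1.014$ times the best equal-price profit.

*Proof:* Let $\eta>0$ be small and put $C=4\pi-8\sqrt3\,\eta$. *High* customers have $v=3$ and density $1$. *Low* customers have $v=3\eta$ and density $C/(4\pi\eta^3)$. Let $g(u)=u(3-u)^2$. On $[0,3]$, its maximum is $4$ and is attained only at $u=1$.

We claim that $\lambda^*=(1+o(1))\eta$ as $\eta\to0$. Price $1$ with hexagons of inradius $2$, whose area is $8\sqrt3$, gives $\lambda^*\ge\eta$. For the upper bound, take any profitable honeycomb, with price $p$ and tile $H$.

- Suppose that $p>3\eta$. Only high customers buy, within the disk $B$ of radius $3-p$. So $C<p\,|H\cap B|\le\pi g(p)\le4\pi$. As $\eta\to0$, this forces $p\to1$ and $|B\setminus H|\to0$. Hence the inradius of $H$ is at least $2-o(1)$. Each store earns at most $8\sqrt3\,\eta$ on an area of at least $8\sqrt3-o(1)$.
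- Suppose that $p=u\eta$ with $u\le3$. A store receives at most $Cg(u)/4\le C$ from low customers, and at most $p\min(|H|,9\pi)$ from high customers. Profitability gives $C(1-g(u)/4)<27\pi\eta$, so $u\to1$. The profit per unit area is at most $p=(1+o(1))\eta$.

These estimates are uniform over profitable honeycombs, so the claim follows.

Now put stores of price $1$ on a triangular lattice $\Lambda$ of spacing $10$. Its period has area $50\sqrt3$. Let $Z$ be the set of points at distance at least $5$ from $\Lambda$. Put stores of price $\eta$ on a maximal subset of $Z$ whose pairwise distances are at least $4\eta$. The revenue has three sources.

- The disks of radius $2\eta$ around the cheap stores have disjoint interiors. The low customers in each disk pay $C$ in total, which covers the cost of that store.
- High customers within distance $2$ of $\Lambda$ cannot afford a cheap store, so they pay $1$. Each expensive store thus earns a profit of $4\pi-C=8\sqrt3\,\eta$.
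- The set $Z$ contains the circle of radius $5$ around each lattice point. So every point at distance at least $2+5\eta$ from $\Lambda$ is within $3-5\eta$ of $Z$, and within $3-\eta$ of a cheap store. High customers at these points pay $\eta$.

In an $L\times L$ square, keep the stores that are at distance at least $2$ from the boundary. The profit is at least

$$\eta\,\frac{58\sqrt3-\pi(2+5\eta)^2}{50\sqrt3}\,L^2-O(L).$$

As $\eta\to0$, the fraction tends to $(58\sqrt3-4\pi)/(50\sqrt3)>1.0148$. By Theorem 3.1, equal-price chains earn at most $\lambda^*L^2$. Fix $\eta$ small enough, and then take $L$ large. ■

## VI. CONCLUSION

We considered a uniformly populated plane with linear travel costs and equal establishment costs. For log-concave demand, the restriction to equal prices made in [1] loses nothing in the limit of a large city, and the whole problem reduces to choosing one price and one spacing. For general demand, different prices can pay even though all sites are alike. The largest possible limiting gain is a factor between $1.014$ and $2\sqrt3/\pi$, and its exact value is open. It is also open whether Theorem 4.4 extends to all demands of increasing elasticity, or to other travel costs.
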